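# Aligned Influence: the Overlap of Two Stable, Rotation-Equivariant Learners from a Single Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract (English)

Two generative models trained on disjoint data can be compared by giving them the same seed and measuring the overlap of their outputs. Bombari asked whether leave-one-out influence on a single data set can replace this experiment, and obtained an inequality for a linear model on isotropic Gaussian data. We prove an identity that requires no linearity, convexity or differentiability.

Remove a training point, keep only the component of the change in the output that points along the removed point, and sum the squares over the training set. We call this sum the *aligned influence*. Suppose that the data consist of an unknown low-dimensional signal and isotropic noise, and that the learning algorithm has bounded output and commutes with rotations. Then, up to an explicit error, the aligned influence equals the squared distance from the output to the span of the signal and the seeds. This holds on the observed data set, and not only on average. With Gaussian noise, a sub-Gaussian signal of fixed rank and $n\asymp d$ samples, the error vanishes as soon as one deletion moves the output by $o(1/\log d)$ in mean square. This condition is optimal up to the logarithm.

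We extend the identity to Gaussian noise with an unknown, well-conditioned covariance, for algorithms with a bounded jackknife sum. The error can be made arbitrarily small when the limiting spectral density is bounded below on the known range of the spectrum. For self-averaging outputs of unit norm, these results give the two-model overlap as one minus the aligned influence.

## Abstract (Italiano)

Consideriamo algoritmi di apprendimento stabili, con output limitato ed equivarianti per rotazioni, su dati ad alta dimensione formati da un segnale di rango basso e da rumore isotropo. Dimostriamo che una proiezione dell'influenza leave-one-out misura la distanza dell'output dal sottospazio generato dal segnale e dai semi. Il risultato si estende al rumore gaussiano con covarianza ignota e spettro regolare. Se l'output è automediante, un solo insieme di dati determina quindi l'overlap tra due modelli indipendenti.

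# Chapter 1. Introduction

> *No one steps twice into the same river.*
> – attributed to Heraclitus

Split an album of cat photographs between two friends. Each trains a generative model on one half, and both feed the same noise to their models. If the same cat appears twice, it cannot be an accident of either half. Now suppose that one person has used the whole album to train one model. Can that person tell how much of the generated cat would survive a change of album?

## 1.1 The Two-Model Experiment

Kadkhodaie, Guth, Simoncelli and Mallat [2] ran the experiment of the two friends with diffusion models. Maillard and Goldt [3] described its outcome by two order parameters. The *convergence overlap* $q$ is the cosine between two samples generated from a common seed. The *subspace overlap* $Q$ is the cosine between the leading directions learned by the two models. They computed both for linear models; see also [4].

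Bombari [1] proposed to replace the second model by the leave-one-out (LOO) influence of the first. For a ridge-regularized Gaussian model on isotropic data, she showed that the influence density $\mathcal I$ of the log-likelihood is comparable to an excess Kullback–Leibler divergence, and that

$$q\ \ge\ \frac1{1+2\mathcal I}. \tag{1.1}$$

She left open spiked data, nonlinear models and the relation with $Q$. These lead to the question studied here.

*Do the LOO influences on one data set determine the outcome of the two-model experiment, even when the learning algorithm is a black box?*

## 1.2 Earlier Answers in the Literature

**Resampling.** Half the mean squared distance between two independently trained outputs is a variance. The classical single-sample estimate of a variance is the jackknife, which Efron and Stein [5] showed to be biased upwards. When the dimension is proportional to the sample size, the bias does not disappear. El Karoui and Purdom [7] found that it is a constant factor already for least squares, and proposed corrections for regression. Clarté et al. [8] analysed the failure of several resampling methods for regularized generalized linear models.

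**Formulas for particular estimators.** For robust regression, one of the fixed-point equations of El Karoui et al. [9] relates the estimation error to the gap between LOO and in-sample residuals. That equation is the closest ancestor of our identity. Similar relations occur in the state evolution of message passing [10]. Bellec [11] derived observable formulas for convex M-estimators in single-index models. Bellec and Tan [12] and Han and Xu [13] treated gradient iterations. Each of these results is derived from the optimality conditions or the update rule of the estimator in question.

**Symmetry.** Many algorithms commute with rotations of the data. Ng [14] used this property to prove lower bounds on sample complexity. We use it in place of any knowledge of the training procedure.

## 1.3 Contribution

Let $\theta\in\mathbb R^d$ be an output of the trained model, such as a generated sample or a learned feature. Let $\theta_{-i}$ be the output obtained without the training point $x_i$. We define

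$$\mathcal I_\parallel=\sum_{i=1}^n\frac{\langle x_i,\theta-\theta_{-i}\rangle^2}{|x_i|^2}. \tag{1.2}$$

All our results concern bounded, rotation-equivariant algorithms.

1. For a low-dimensional signal in isotropic noise, $\mathcal I_\parallel$ measures the squared distance of $\theta$ from the span of the signal and the seeds. The error is explicit and is controlled by LOO stability (Theorem 3.1.1). The statistic uses neither the signal subspace nor the law of the signal.
2. For Gaussian noise with a well-conditioned covariance and $n\asymp d$, the identity holds band by band in the spectrum, provided that the jackknife sum is bounded. The error is governed by the width and mass of the bands (Theorem 4.1.1). The statistic can be estimated without knowing the covariance, from $o(n)$ additional samples (Proposition 4.4.1).
3. If the output also has unit norm and is self-averaging, the overlap of two independently trained models is one minus the aligned influence, up to these errors (Corollary 5.1.1).

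In the model of [1], the third result replaces (1.1) by the equality $q=1-\mathcal I_\parallel+o(1)$. The same formula gives $Q$ above the recovery threshold. To our knowledge, no such identity was known for general stable equivariant algorithms.

# Chapter 2. The Aligned Influence

> *Every contact leaves a trace.*
> – Locard's principle

## 2.1 Definitions and Setup

We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\|\cdot\|$ for the operator norm. The setting consists of the following objects.

- **Data.** The samples $(x_i,y_i)$, $i\le n$, are i.i.d. Here $x_i\in\mathbb R^d$, the label $y_i$ is arbitrary and may be absent, and $n,d\ge2$.
- **Latent subspace.** $U\subset\mathbb R^d$ is an unknown subspace of dimension $r$.
- **Seeds.** $z=(z_1,\dots,z_k)$ consists of random vectors in $\mathbb R^d$ that are independent of the data. Examples are the starting noise of a sampler and the initial weights of a narrow network. We set
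$$W=U+\operatorname{span}(z_1,\dots,z_k).$$
- **Outputs.** $\theta\in\mathbb R^d$ is a measurable function of the data and the seeds. The LOO output $\theta_{-i}$ is another such function that does not depend on $(x_i,y_i)$. All outputs have norm at most $1$.

Throughout, we assume the following property.

**Equivariance.** If an orthogonal matrix $O$ that fixes $U$ pointwise is applied to all the $x_i$ and to all the seeds, then $\theta$ becomes $O\theta$ and each $\theta_{-i}$ becomes $O\theta_{-i}$.

An algorithm that commutes with all orthogonal maps has this property for every $U$. A *replica* $\theta'$ is the output obtained from an independent data set with the same seeds.

Some algorithms use further randomness that the two models do not share, and are equivariant only in law. This is the case for fully connected networks of any width, with Gaussian initialization, trained by stochastic gradient descent. We then let $\theta$ be the output averaged over that randomness. This average is equivariant, and $\langle\theta,\theta'\rangle$ is the mean overlap of two runs.

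For asymptotic statements we use the following model.

**Definition 2.1.1 (Proportional regime).** We have $d/n\to\gamma\in(0,\infty)$ with $r$ and $k$ fixed, and

$$x=s+\xi,\qquad s\in U,\qquad \xi\sim\mathcal N(0,\Sigma).$$

The noise $\xi$ is independent of $(s,y)$. The norm $|s|$ is sub-Gaussian, uniformly in $d$. The spectrum of $\Sigma$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

## 2.2 Two Leave-One-Out Statistics

Put $\Delta_i=\theta-\theta_{-i}$. The *jackknife sum* and the *aligned influence* are

$$\mathcal J=\sum_i|\Delta_i|^2,\qquad \mathcal I_\parallel=\sum_i\frac{\langle x_i,\Delta_i\rangle^2}{|x_i|^2}.$$

Least squares illustrates the difference. Take standard Gaussian covariates, noise variance $\sigma^2$ and $\gamma<1$. Then $\langle x_i,\Delta_i\rangle$ is the leverage of $x_i$ times its LOO residual. The leverage tends to $\gamma$, and the residual has limiting variance $\sigma^2/(1-\gamma)$. Hence $\mathcal I_\parallel\to\sigma^2\gamma/(1-\gamma)$, which is the true variance of the estimator. The jackknife sum tends instead to $\sigma^2\gamma/(1-\gamma)^2$.

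# Chapter 3. The Identity for Isotropic Noise

> *It is dissymmetry that creates the phenomenon.*
> – Pierre Curie

## 3.1 Statement

In this chapter $C$ denotes a universal constant, which may change from line to line.

**Theorem 3.1.1.** *Assume that $(Ox,y)$ has the same law as $(x,y)$ for every orthogonal $O$ fixing $U$ pointwise. Assume also that $x\notin U$ almost surely and that $r+k\le d/2$. Set*

$$\varepsilon=\frac1d+\mathbb E\sum_i\left(\frac{\log(nd)}{d}+\frac{|P_Wx_i|^2}{|x_i|^2}\right)|\Delta_i|^2 .$$

*Then every equivariant algorithm with outputs in the unit ball satisfies*

$$\mathbb E\Big(\sqrt{\mathcal I_\parallel}-\operatorname{dist}(\theta,W)\Big)^2\le C\big(\sqrt\varepsilon+\varepsilon\big). \tag{3.1}$$

In the proportional regime with $\Sigma=\mathbb I_d$, all the ratios $|P_Wx_i|^2/|x_i|^2$ are $O(\log d/d)$ outside an event of probability $O(d^{-3})$. Since $\mathcal J\le4n$,

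$$\varepsilon=O\!\left(\frac{(1+\mathbb E\mathcal J)\log d}{d}\right). \tag{3.2}$$

So $\varepsilon\to0$ whenever $\frac1n\sum_i\mathbb E|\Delta_i|^2=o(1/\log d)$. The jackknife sum itself may diverge almost linearly in $d$.

## 3.2 An Identity on the Sphere

The theorem rests on the next proposition, which we use again in Chapter 4.

**Proposition 3.2.1.** *Let $e_1,\dots,e_n$ be independent and uniform on the unit sphere of $\mathbb R^D$. Let $F(e_1,\dots,e_n)\in\mathbb R^D$ be measurable, with $|F|\le1$ and $F(Oe_1,\dots,Oe_n)=OF(e_1,\dots,e_n)$ for all orthogonal $O$. Let $F_{-i}$ be any bounded $\mathbb R^D$-valued function that does not depend on $e_i$. Fix $N\ge\max(n,3)$ and put*

$$L=\log N,\qquad V=\mathbb E|F|^2,\qquad J=\sum_i\mathbb E|F-F_{-i}|^2,\qquad \delta=\frac{LJ}{D}+N^{-4}.$$

*Then*

$$\mathbb E\bigg(\Big(\sum_i\langle e_i,F-F_{-i}\rangle^2\Big)^{1/2}-|F|\bigg)^2\le C\big(\sqrt{V\delta}+\delta\big).$$

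The idea is as follows. The jackknife counts an interaction among $t$ samples $t$ times. By symmetry, that interaction lies in the span of those $t$ samples, which are nearly orthogonal. Projecting on each of them in turn therefore counts it once. The proof takes the next three subsections.

### 3.2.1 Each interaction lies in the span of its samples

Let $\mathbb E_i$ denote integration over $e_i$, and let $\partial_i=\mathrm{id}-\mathbb E_i$. The Hoeffding decomposition [5, 6] is

$$F=\sum_{T\subset\{1,\dots,n\}}F_T,\qquad F_T=\prod_{i\in T}\partial_i\prod_{j\notin T}\mathbb E_j\,F .$$

The component $F_T$ depends only on $(e_i)_{i\in T}$, satisfies $\mathbb E_iF_T=0$ for $i\in T$, and has norm at most $2^{|T|}$. The components are orthogonal in $L^2$, and $\partial_iF=\sum_{T\ni i}F_T$. Since $\mathbb E_iF$ is the best approximation of $F$ that does not depend on $e_i$,

$$\sum_T|T|\,\mathbb E|F_T|^2=\sum_i\mathbb E|\partial_iF|^2\le J. \tag{3.3}$$

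The operators $\mathbb E_j$ preserve equivariance, so each $F_T$ is equivariant. Apply this to the orthogonal map that is the identity on $\operatorname{span}(e_i:i\in T)$ and minus the identity on its complement. This map leaves the arguments of $F_T$ unchanged, so it fixes $F_T$. Hence

$$F_T\in\operatorname{span}(e_i:i\in T),\qquad F_\emptyset=0. \tag{3.4}$$

Let $G_T$ be the Gram matrix of $(e_i)_{i\in T}$, and put $\omega_T=\|G_T-\mathbb I\|$. By (A.1),

$$\omega_T\le C\Big(\sqrt{|T|L/D}+|T|L/D\Big)$$

outside an event of probability at most $2N^{-10|T|}$. Both $\omega_T$ and $\|G_T\|$ are always at most $|T|$.

Call $T$ *small* if $|T|\le D/L$, and *large* otherwise. Together with (3.3), the last bound gives

$$\sum_{T\text{ small}}\mathbb E\,\omega_T^2|F_T|^2\le C\delta, \tag{3.5}$$

$$\frac LD\sum_{T\text{ small}}|T|\,\mathbb E\,\|G_T\||F_T|^2\le C\delta, \tag{3.6}$$

$$\sum_{T\text{ large}}\mathbb E\,(1+\|G_T\|)|F_T|^2\le C\delta. \tag{3.7}$$

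In each sum, the exceptional events contribute at most $C\sum_{t\ge1}n^t4^tt^2N^{-10t}\le CN^{-4}$.

### 3.2.2 Counting each interaction once

For a bounded equivariant function $F$, define the random vector

$$\mathcal AF=\big(\langle e_i,\partial_iF\rangle\big)_{i\le n}\in\mathbb R^n .$$

Let $F'$ be another such function. If $T\ne T'$ both contain $i$, then some $j\ne i$ belongs to exactly one of them. Integrating over $e_j$ shows that $\mathbb E\langle e_i,F_T\rangle\langle e_i,F'_{T'}\rangle=0$. Therefore

$$\mathbb E\langle\mathcal AF,\mathcal AF'\rangle=\sum_T\mathbb E\Big\langle F_T,\Big(\sum_{i\in T}e_ie_i^\top\Big)F'_T\Big\rangle . \tag{3.8}$$

On $\operatorname{span}(e_i:i\in T)$, the eigenvalues of $\sum_{i\in T}e_ie_i^\top$ are the nonzero eigenvalues of $G_T$. By (3.4), the inner product indexed by $T$ thus differs from $\langle F_T,F'_T\rangle$ by at most $\omega_T|F_T||F'_T|$.

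Let $H=\sum_{T\text{ small}}F_T$. Equations (3.7) and (3.8) give

$$\mathbb E|F-H|^2+\mathbb E|\mathcal AF-\mathcal AH|^2\le C\delta. \tag{3.9}$$

By (3.5) and the Cauchy–Schwarz inequality, every bounded equivariant $F'$ satisfies

$$\big|\mathbb E\langle\mathcal AH,\mathcal AF'\rangle-\mathbb E\langle H,F'\rangle\big|\le C\sqrt{\delta\,\mathbb E|F'|^2}. \tag{3.10}$$

Taking $F'=H$ shows that $|\mathcal AH|^2$ and $|H|^2$ have nearly the same mean. In particular,

$$\mathbb E|\mathcal AH|^2\le C(V+\delta). \tag{3.11}$$

### 3.2.3 From the mean to a single data set

To compare the two random variables themselves, we test (3.10) against a function that detects their difference. Put

$$a=|\mathcal AH|,\qquad b=|H|,\qquad \phi=\frac{a-b}{a+b},$$

with $\phi=0$ when $a=b=0$. The function $\phi$ is invariant under orthogonal maps and $|\phi|\le1$, so $\phi H$ is bounded and equivariant. We claim that

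$$\mathbb E|\mathcal A(\phi H)-\phi\,\mathcal AH|^2\le C\delta. \tag{3.12}$$

*Stability of $a$ and $b$.* Let a superscript $(i)$ indicate that $e_i$ has been replaced by an independent copy. By (3.3), $\sum_i\mathbb E(b-b^{(i)})^2\le2J$. For all $i$ and $j$,

$$\mathbb E\big((\mathcal AH)_j-(\mathcal AH)_j^{(i)}\big)^2=2\,\mathbb E\big(\partial_i(\mathcal AH)_j\big)^2\le2\sum_{T\text{ small},\ T\ni i,j}\mathbb E\langle e_j,F_T\rangle^2 .$$

For $j\ne i$ the last step is an equality, by the orthogonality used in (3.8). For $j=i$ it also uses that $\partial_i$ is a contraction in $L^2$. Summing over $i$ and $j$ and using (3.6), we obtain

$$\frac LD\sum_i\mathbb E\big[(a-a^{(i)})^2+(b-b^{(i)})^2\big]\le C\delta .$$

*Stability of $\phi$.* The identity

$$\frac{a-b}{a+b}-\frac{a'-b'}{a'+b'}=\frac{2\,[(a-a')b'-a'(b-b')]}{(a+b)(a'+b')}$$

gives $b\,|\phi-\phi^{(i)}|\le2\big(|a-a^{(i)}|+|b-b^{(i)}|\big)$. This inequality remains true when a denominator vanishes. Now $\partial_i\phi$ is the average of $\phi-\phi^{(i)}$ over the independent copy. Moreover $|\partial_i\phi|\le2$ and $|\mathbb E_iH|\le b+|\partial_iH|$. It follows that

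$$\frac LD\sum_i\mathbb E\,(\partial_i\phi)^2|\mathbb E_iH|^2\le C\delta. \tag{3.13}$$

*The product rule.* We have

$$\partial_i(\phi H)-\phi\,\partial_iH=(\partial_i\phi)\,\mathbb E_iH-\mathbb E_i(\phi\,\partial_iH).$$

Take the inner product with $e_i$. The last vector does not depend on $e_i$, so its contributions have total mean square at most $J/D$.

The vector $\mathbb E_iH$ does not depend on $e_i$ either. By (A.2), $\langle e_i,\mathbb E_iH\rangle^2\le12L|\mathbb E_iH|^2/D$ except with conditional probability $2N^{-6}$. By (3.13), the first term therefore contributes at most $C\delta+8nN^{-6}V\le C\delta$. This proves (3.12).

*Conclusion.* Since $(a-b)^2=\phi\,(a^2-b^2)$, equations (3.10), (3.11) and (3.12) give

$$\mathbb E(a-b)^2=\mathbb E\langle\mathcal AH,\phi\,\mathcal AH\rangle-\mathbb E\langle H,\phi H\rangle\le C\big(\sqrt{V\delta}+\delta\big).$$

By (3.9), the same bound holds with $F$ in place of $H$. Finally,

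$$\langle e_i,F-F_{-i}\rangle=(\mathcal AF)_i+\langle e_i,\mathbb E_iF-F_{-i}\rangle,$$

and the last terms have total mean square at most $J/D$. This proves Proposition 3.2.1. ∎

## 3.3 Back to the Data

*Proof of Theorem 3.1.1.* Condition on the seeds, and let $e_i$ be the direction of $P_{W^\perp}x_i$. By invariance, $e_i$ is uniform on the unit sphere of $W^\perp$ and independent of $(P_Wx_i,|P_{W^\perp}x_i|,y_i)$. Condition on all these triples as well.

Apply Proposition 3.2.1 with $F=P_{W^\perp}\theta$, $F_{-i}=P_{W^\perp}\theta_{-i}$, $N=nd$ and $D=\dim W^\perp\ge d/2$. Averaging with Jensen's inequality gives (3.1) with $\sum_i\langle e_i,\Delta_i\rangle^2$ in place of $\mathcal I_\parallel$.

It remains to note that

$$\left|\frac{x_i}{|x_i|}-e_i\right|^2\le\frac{2|P_Wx_i|^2}{|x_i|^2}.$$

So the square roots of the two sums differ by at most $2\varepsilon$ in mean square. ∎

## 3.4 Why Both Hypotheses Are Needed

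Let $x\sim\mathcal N(0,\mathbb I_d)$, $W=\{0\}$ and $\gamma<1$. Let $\bar x$ be the sample mean and $\bar x_{-i}=\bar x-x_i/n$. In both examples below, $|\theta|^2\to\gamma$. Projecting the outputs onto the unit ball changes them only with exponentially small probability.

**Without equivariance.** Let $d$ be even, and let $A$ be orthogonal and antisymmetric. For $\theta=A\bar x$ and $\theta_{-i}=A\bar x_{-i}$, we have $\mathcal I_\parallel=0$.

**Without stability.** Let the $y_i$ be independent random signs. Take $\theta=(\prod_jy_j)\,\bar x$ and $\theta_{-i}=(\prod_{j\ne i}y_j)\,\bar x_{-i}$. The mean square of $\langle x_i,\Delta_i\rangle$ tends to $\gamma^2$ if $y_i=1$, and to $\gamma^2+4\gamma$ if $y_i=-1$. Hence $\mathbb E\mathcal I_\parallel\to\gamma+2$. Here $\mathbb E|\Delta_i|^2\asymp1$, so the stability condition after (3.2) is optimal up to the logarithm.

# Chapter 4. Beyond Isotropic Noise

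> *Divide each difficulty into as many parts as possible.*
> – René Descartes

## 4.1 Statement

For a general covariance, the rotations that preserve the algorithm no longer preserve the data, and (3.4) fails. The remedy is to align the influence separately in each band of the spectrum.

Work in the proportional regime, and assume that the spectral distribution of $\Sigma$ converges weakly to $\nu$. Fix disjoint intervals $I_1,\dots,I_B\subset[\lambda_-,\lambda_+]$ that cover the spectrum for every $d$. Assume that $\nu(I_b)>0$ and that no endpoint is an atom of $\nu$. Let $P_b$ be the spectral projection of $\Sigma$ for $I_b$, and define

$$\mathcal I_B=\sum_{b,i}\frac{\langle P_bx_i,\Delta_i\rangle^2}{|P_bx_i|^2},\qquad Z=\bigoplus_bP_bW,\qquad \kappa=\max_b\frac{|I_b|}{\sqrt{\nu(I_b)}} .$$

The subspace $Z$ does not depend on the data, and its dimension is at most $B(r+k)$.

**Theorem 4.1.1.** *In this setting, let $\kappa\le1$. Let the algorithm be equivariant, with outputs in the unit ball and $\mathbb E\mathcal J\le K$. Then*

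$$\limsup_{d\to\infty}\ \mathbb E\Big(\sqrt{\mathcal I_B}-\operatorname{dist}(\theta,Z)\Big)^2\le C\kappa,\qquad \limsup_{d\to\infty}\ \mathbb E\langle P_{Z^\perp}\theta,\theta'\rangle^2\le C\kappa,$$

*where $C$ depends only on $\gamma$, $\lambda_\pm$ and $K$.*

If $\nu$ has a density bounded below on $[\lambda_-,\lambda_+]$, then $B$ intervals of equal length give $\kappa=O(B^{-1/2})$. The error can then be made as small as we wish.

The proof uses two scales. Very thin bands are statistically indistinguishable from isotropic ones, so Proposition 3.2.1 applies to them. We can then merge the thin bands, because an equivariant algorithm cannot tell apart the directions inside a band $I_b$. We prove this second fact first.

## 4.2 The Resolution Limit

Fix $b$, and condition on the seeds and on all the $(s_i,y_i)$. Let $E$ be the range of $P_b$, and put

$$E'=E\cap W^\perp,\qquad M=\dim E' .$$

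Then $M/d\to\nu(I_b)$, and $Z^\perp$ is the direct sum of the spaces $E'$ over the bands.

We extend the orthogonal maps of $E'$ by the identity on its complement. They fix $W$, so $\theta$ and $\Delta_i$ are equivariant functions of $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ under this group.

**Lemma 4.2.1.** *Let $u,v\in E'$ be equivariant functions of $\boldsymbol\xi$, with $|u|=1$, $v\perp u$ and $|v|\le2$. Let $\Pi(u)$ be an orthogonal projection of rank at most $\rho$ that depends only on $u$. For large $d$,*

$$\mathbb E|\Pi(u)v|^2\le C\Big(\kappa+\frac\rho M\Big)\mathbb E|v|^2+8e^{-M}.$$

*The same bound holds for a single equivariant vector $v$ and a fixed projection $\Pi$.*

*Proof.* Let $p$ be the density of $\boldsymbol\xi$. Let $\Sigma_E$ be the restriction of $\Sigma$ to $E$, let $\lambda$ be one of its eigenvalues, and put

$$A=\sum_i(P_b\xi_i)(P_b\xi_i)^\top-n\lambda\,\mathbb I_E .$$

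If $R$ is a reflection in a hyperplane whose normal lies in $E'$, then $RAR-A$ has trace zero, rank at most $2$ and norm at most $2\|A\|$. Hence

$$\left|\log\frac{p(R\boldsymbol\xi)}{p(\boldsymbol\xi)}\right|=\frac12\Big|\operatorname{Tr}\big[(\Sigma_E^{-1}-\lambda^{-1}\mathbb I_E)(RAR-A)\big]\Big|\le\frac{2|I_b|}{\lambda_-^2}\|A\|=:\Lambda .$$

The quantity $\Lambda$ is constant on each orbit of the group. By (A.3), with probability at least $1-2e^{-M}$,

$$\Lambda\le C|I_b|\big(\sqrt{nM}+M+n|I_b|\big)\le C\kappa M. \tag{4.1}$$

Condition on the orbit of $\boldsymbol\xi$. This fixes $|v|$, which we may assume to be nonzero. Write $\hat v=v/|v|$. The conditional law of the noise is that of $O\boldsymbol\xi$, where $O$ has density proportional to $p(O\boldsymbol\xi)$ with respect to Haar measure.

Any orthonormal pair in $E'$ is carried to any other by at most two reflections. So the conditional density of $(u,\hat v)$, relative to the uniform law on orthonormal pairs, varies by a factor of at most $e^{2\Lambda}$. In particular it is at most $e^{2\Lambda}$.

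Under the uniform law and given $u$, the vector $\hat v$ is the direction of a standard Gaussian vector $g$ in dimension $M-1$. Jensen's inequality, applied to $|g|^2$, gives

$$\mathbb E_{\rm unif}\exp\Big(\tfrac{M-1}4|\Pi(u)\hat v|^2\Big)\le\mathbb E\exp\Big(\tfrac14|\Pi(u)g|^2\Big)\le2^{\rho/2}.$$

A second use of Jensen's inequality yields

$$\frac{M-1}4\,\mathbb E\big[\,|\Pi(u)\hat v|^2\ \big|\ \text{orbit}\,\big]\le2\Lambda+\rho .$$

Multiply by $|v|^2$, take expectations and use (4.1). For a single vector the proof is the same, with one reflection. ∎

## 4.3 Proof of Theorem 4.1.1

We keep the notation of Section 4.2. All $o(1)$ terms are uniform in the seeds.

**1. Thin bands.** Cut $I_b$ into cells of length at most $h=d^{-9/10}$, using $O(1/h)$ cells. Within each cell, collect the eigenvectors of $\Sigma$ into groups of exactly $D=\lceil d^{1/20}\rceil$. This leaves $O(d^{19/20})$ eigenvectors unused.

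Let $E_j$ be the span of the $j$-th group intersected with $W^\perp$, so that $\dim E_j\ge D-r-k$. The space $E''=\bigoplus_jE_j$ lies in $E'$ and has codimension $o(d)$ in $E$.

**2. Flattening one thin band.** Let $\mathbb P^j$ be the law obtained by replacing the $D$ eigenvalues of group $j$ by one of them. Under either law, the log-likelihood ratio between $\mathbb P^j$ and $\mathbb P$ is a sum of $nD$ independent terms. Each has the form $t(g^2-1)+O(h^2)$, with $g$ standard Gaussian and $|t|\le Ch$.

Since $nDh^2=O(d^{-3/4})$, Bernstein's inequality shows that the likelihood ratio lies in $[1/2,2]$ except with probability $2e^{-cd^{3/4}}$. Thus, for large $d$ and every random variable $0\le Y\le10n$,

$$\mathbb EY\le2\,\mathbb E^jY+e^{-\sqrt d},\qquad \mathbb E^jY\le2\,\mathbb EY+e^{-\sqrt d}. \tag{4.2}$$

Let $e_{ij}$ be the direction of $P_{E_j}x_i$. Under $\mathbb P^j$, the vectors $(e_{ij})_{i\le n}$ are independent and uniform on the sphere of $E_j$. They are independent of the corresponding radii and of all other components of the data.

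Apply Proposition 3.2.1 conditionally on those variables, with $F=P_{E_j}\theta$ and $N=nd$. Let $V_j$ and $\delta_j$ be the $\mathbb P^j$-averages of its parameters $V$ and $\delta$. The second inequality in (4.2) gives

$$\sum_jV_j\le3,\qquad \sum_j\delta_j=O\!\left(\frac{\log d}{D}\right)\to0 .$$

Now sum over $j$, using the first inequality in (4.2) and the Cauchy–Schwarz inequality. We obtain

$$\sum_j\mathbb E\bigg(\Big(\sum_i\langle e_{ij},\Delta_i\rangle^2\Big)^{1/2}-|P_{E_j}\theta|\bigg)^2\to0 .$$

Let $\Pi_i$ be the projection onto the span of the orthonormal vectors $(e_{ij})_j$. By the triangle inequality in $\ell^2$,

$$\mathbb E\bigg(\Big(\sum_i|\Pi_i\Delta_i|^2\Big)^{1/2}-|P_{E''}\theta|\bigg)^2\to0. \tag{4.3}$$

**3. Merging the thin bands.** Let $u_i$ be the direction of $P_{E'}x_i$, and put $v_i=P_{E'}\Delta_i-\langle u_i,\Delta_i\rangle u_i$. The projection $\Pi_i$ depends only on $u_i$ and has rank at most $d/D$. Moreover,

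$$\Pi_i\Delta_i=\langle u_i,\Delta_i\rangle\,P_{E''}u_i+\Pi_iv_i .$$

With probability $1-O(d^{-3})$, for all $i$ simultaneously, $|P_{E''}x_i|^2$ is of order $d$ and $|P_bx_i-P_{E''}x_i|^2=o(d)$. On this event the vectors $u_i$, $P_{E''}u_i$ and $P_bx_i/|P_bx_i|$ are within $o(1)$ of each other. Hence

$$\left|\,|\Pi_i\Delta_i|-\frac{|\langle P_bx_i,\Delta_i\rangle|}{|P_bx_i|}\,\right|\le|\Pi_iv_i|+o(1)\,|\Delta_i| .$$

The complementary event is negligible because $\mathcal J\le4n$.

Lemma 4.2.1, applied to $(u_i,v_i)$ and then to $P_{E'}\theta$, gives

$$\sum_i\mathbb E|\Pi_iv_i|^2\le C\kappa\sum_i\mathbb E|P_b\Delta_i|^2+o(1),\qquad \mathbb E|P_{E'}\theta-P_{E''}\theta|^2\le C\kappa\,\mathbb E|P_b\theta|^2+o(1).$$

Combining these estimates with (4.3), we find

$$\mathbb E\bigg(\Big(\sum_i\frac{\langle P_bx_i,\Delta_i\rangle^2}{|P_bx_i|^2}\Big)^{1/2}-|P_{E'}\theta|\bigg)^2\le C\kappa\,\mathbb E\Big[|P_b\theta|^2+\sum_i|P_b\Delta_i|^2\Big]+o(1).$$

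Summed over $b$, the right side is at most $C\kappa(1+K)+o(1)$. The triangle inequality in $\ell^2$ now gives the first claim.

**4. Two replicas.** Condition on the seeds and on $\theta'$. Write $E'_b$ for the space $E'$ of band $b$, and let $\Pi'_b$ be the projection onto the line spanned by $P_{E'_b}\theta'$. Since $|\theta'|\le1$, the Cauchy–Schwarz inequality gives

$$\langle P_{Z^\perp}\theta,\theta'\rangle^2\le\sum_b|\Pi'_bP_{E'_b}\theta|^2 .$$

Lemma 4.2.1 with $\rho=1$ gives the second claim. ∎

## 4.4 When the Covariance Is Unknown

With $n\asymp d$ samples, the projections $P_b$ cannot in general be estimated in norm. However, $\mathcal I_B$ involves them only through scalar products, and these can be estimated. We use unbiased products built from distinct samples, an idea found in the spectrum estimator of Kong and Valiant [15].

Fix a degree $p$. Let $f_b(\lambda)=\sum_{l=0}^pc_{bl}\lambda^l$ be the Bernstein polynomial of degree $p$ for the indicator of $I_b$ on $[\lambda_-,\lambda_+]$. Take $p$ fresh batches of $m=\lceil n/\log n\rceil$ samples each, with empirical second-moment matrices $S_1,\dots,S_p$. Define

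$$\hat P_b=\sum_{l=0}^pc_{bl}\,S_1\cdots S_l,\qquad \hat t_b=\frac1n\sum_i\langle\hat P_bx_i,x_i\rangle,\qquad \hat{\mathcal I}_{B,p}=\sum_{b,i}\frac{\langle\hat P_bx_i,\Delta_i\rangle^2}{\hat t_b}.$$

This statistic uses only the chosen intervals, the training data, the influences and $o(n)$ further samples.

**Proposition 4.4.1.** *Under the assumptions of Theorem 4.1.1, for every $\eta>0$,*

$$\lim_{p\to\infty}\ \limsup_{d\to\infty}\ \mathbb P\big(|\hat{\mathcal I}_{B,p}-\mathcal I_B|>\eta\big)=0 .$$

*Proof.* Let $\tilde\Sigma=\mathbb E\,xx^\top=\Sigma+\mathbb E\,ss^\top$. Linear functionals of $x$ have bounded fourth moments. So, for fixed unit vectors $v$ and $w$,

$$\mathbb E\langle v,(S_l-\tilde\Sigma)w\rangle^2=O(1/m),\qquad \mathbb E|S_lw|^2=O(1+d/m).$$

The batches are independent, and

$$S_1\cdots S_l-\tilde\Sigma^l=\sum_{j\le l}\tilde\Sigma^{j-1}(S_j-\tilde\Sigma)S_{j+1}\cdots S_l .$$

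For fixed $p$ it follows that

$$\mathbb E\big\langle v,(\hat P_b-f_b(\tilde\Sigma))w\big\rangle^2=O\big((\log n)^p/n\big). \tag{4.4}$$

The matrix $f_b(\tilde\Sigma)-f_b(\Sigma)$ has bounded norm and bounded rank. Therefore

$$\frac1d\big\|f_b(\tilde\Sigma)-P_b\big\|_F^2\ \to\ \int(f_b-\mathbf 1_{I_b})^2\,d\nu=:\zeta_p^2 .$$

Gaussian concentration and the tail bound on $|s|$ then give

$$\max_i\big|(f_b(\tilde\Sigma)-P_b)x_i\big|\le\big(C\zeta_p+o_{\mathbb P}(1)\big)\sqrt d .$$

Apply (4.4) conditionally on the training data and the seeds. Together with the last display, it yields

$$\frac1d\sum_i\langle(\hat P_b-P_b)x_i,\Delta_i\rangle^2\le C\zeta_p^2\mathcal J+o_{\mathbb P}(1),\qquad \left|\frac{\hat t_b}d-\int_{I_b}\lambda\,d\nu\right|\le C\zeta_p+o_{\mathbb P}(1).$$

Also $|P_bx_i|^2/d\to\int_{I_b}\lambda\,d\nu>0$ in probability, uniformly in $i$, and $\mathcal J$ is bounded in probability.

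Finally, the polynomials $f_b$ take values in $[0,1]$ on $[\lambda_-,\lambda_+]$, and they converge to $\mathbf 1_{I_b}$ away from the endpoints of $I_b$. Hence $\zeta_p\to0$. ∎

# Chapter 5. Recovering the Order Parameters

> *One knows the lion by its claw.*
> – Latin proverb

## 5.1 From One Model to Two

The theorems measure the part of the output that lies outside a subspace of bounded dimension. To obtain an overlap, we need the finitely many remaining coordinates to agree between replicas.

Call the output *self-averaging* if $\mathbb E\|\operatorname{Cov}(\theta\mid z)\|\to0$. This says that each fixed linear statistic of $\theta$ concentrates. It allows the total variance to remain of order one. By the Efron–Stein inequality, a sufficient condition is $\mathbb E\|\sum_i\Delta_i\Delta_i^\top\|\to0$.

**Corollary 5.1.1.** *Let the output be self-averaging.*

*(a) Under the assumptions of Theorem 3.1.1, with $r+k$ bounded and $\varepsilon\to0$,*

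$$\mathbb E\Big|\langle\theta,\theta'\rangle-\big(|\theta|^2-\mathcal I_\parallel\big)\Big|\to0 .$$

*(b) Under the assumptions of Theorem 4.1.1,*

$$\limsup_{d\to\infty}\ \mathbb E\Big|\langle\theta,\theta'\rangle-\big(|\theta|^2-\mathcal I_B\big)\Big|\le C\sqrt\kappa .$$

*Without self-averaging, the mean of the expression in parentheses is still an upper bound on $\mathbb E\langle\theta,\theta'\rangle$, up to the same errors.*

*Proof.* In case (a), put $Z=W$. In both cases,

$$\langle\theta,\theta'\rangle-|\theta|^2+\operatorname{dist}(\theta,Z)^2=\langle P_{Z^\perp}\theta,\theta'\rangle+\langle P_Z\theta,\theta'-\theta\rangle .$$

Since $\operatorname{dist}(\theta,Z)\le1$, the theorems allow us to replace its square by the aligned influence, with the stated error in $L^1$.

The first term on the right has mean square at most $2/d$ in case (a), by rotational invariance. In case (b) it is controlled by Theorem 4.1.1.

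The second term has mean $-\frac12\mathbb E|P_Z(\theta-\theta')|^2\le0$. Its mean square is at most $2\,\mathbb E\big[\dim Z\cdot\|\operatorname{Cov}(\theta\mid z)\|\big]$, which vanishes under self-averaging. ∎

The remaining sections verify the hypotheses for three families of algorithms in the proportional regime. Constants may now depend on the parameters of the model. We use the fact that the data matrix $X$ satisfies $\|X\|\le C\sqrt n$ outside an event of exponentially small probability.

## 5.2 The Convergence Overlap $q$

Take the generator of [1, 3], with $\sigma>0$ and $z\sim\mathcal N(0,\mathbb I_d)$:

$$\hat\Sigma=\frac1nX^\top X+\sigma^2\mathbb I_d,\qquad \theta=\frac{\hat\Sigma^{1/2}z}{|\hat\Sigma^{1/2}z|}.$$

Define $\theta_{-i}$ in the same way from $\hat\Sigma-x_ix_i^\top/n$. On matrices bounded below by $\sigma^2\mathbb I_d$, the square root is $(2\sigma)^{-1}$-Lipschitz in Frobenius norm. Hence

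$$\mathbb E\mathcal J\le\frac{\mathbb E|x|^4}{\sigma^4nd}=O(1).$$

On the convex set $\{\|X\|\le C\sqrt n\}$, the map $X\mapsto\theta$ is $O(n^{-1/2})$-Lipschitz. For Gaussian data, the Poincaré inequality therefore gives self-averaging.

For isotropic or spiked Gaussian data we conclude that, in probability,

$$q=1-\mathcal I_\parallel+o(1).$$

For a general covariance, the same formula holds with $\mathcal I_B$, up to $O(\sqrt\kappa)$.

## 5.3 The Subspace Overlap $Q$

Let $x\sim\mathcal N(0,\mathbb I_d+\beta uu^\top)$ with $\beta>\sqrt\gamma$. Let $\theta$ and $\theta_{-i}$ be the leading unit eigenvectors of $\hat\Sigma$ and $\hat\Sigma-x_ix_i^\top/n$. Choose their signs so that their overlaps with $u$ are positive.

By [16] and Gaussian concentration, the leading eigenvalues of all these matrices exceed the norm of the compression of $\hat\Sigma$ to $u^\perp$ by a constant, except with exponentially small probability. This gives a spectral gap and keeps the overlaps with $u$ bounded away from zero. The Davis–Kahan theorem then yields

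$$|\Delta_i|\le C\,|x_i|\,|\langle x_i,\theta_{-i}\rangle|/n,$$

so $\mathbb E\mathcal J=O(1)$. The overlap $\langle\theta,u\rangle$ converges to a constant [16], and the rest of $\theta$ is isotropic. The output is thus self-averaging, and

$$Q=1-\mathcal I_\parallel+o(1).$$

In practice one aligns the sign of $\theta_{-i}$ with that of $\theta$. With probability tending to one, this gives the same statistic.

## 5.4 Nonlinear Models

Let $\Theta_t\in\mathbb R^{d\times k}$ be a matrix of features, initialized at the seeds rescaled into the unit Frobenius ball. Let $a_t$ collect a fixed number of further parameters, with $a_0$ deterministic. Consider

$$\Theta_{t+1}=\operatorname{Proj}\Big[\Theta_t+\frac\eta n\sum_i\big(x_i\,g_{t,i}^\top+\Theta_t\,h_{t,i}\big)\Big],\qquad a_{t+1}=a_t+\frac\eta n\sum_if_{t,i}. \tag{5.1}$$

Here $\operatorname{Proj}$ is the projection onto the unit Frobenius ball. The quantities $g_{t,i}$, $h_{t,i}$ and $f_{t,i}$ are the values of functions $g_t,h_t,f_t$ at $(\Theta_t^\top x_i,\Theta_t^\top\Theta_t,a_t,y_i)$. We assume that these functions are bounded and Lipschitz in their first three arguments, uniformly in $t$ and $d$. The LOO run omits the $i$-th term.

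This form includes projected gradient descent on smooth nonconvex networks with a narrow first layer. It also includes deterministic samplers whose drift is a nonlinear kernel sum over the training set.

**Proposition 5.4.1.** *In the proportional regime, let $\theta$ be a column of $\Theta_t$, and put $\tau=\eta t$. Then $\mathbb E\mathcal J\le Ce^{C\tau}$. If $\Sigma=\mathbb I_d$, the seeds are standard Gaussian and $\tau\le c\log d$ for a small enough constant $c$, then*

$$|P_U\theta|^2=|\theta|^2-|P_{\operatorname{span}(z)}\theta|^2-\mathcal I_\parallel+o(1)\qquad\text{in }L^1. \tag{5.2}$$

*For unlabelled Gaussian data and bounded $\tau$, the output is self-averaging.*

*Proof.* The iteration is equivariant. When $\|X\|\le C\sqrt n$, the averaged updates in (5.1) are $C$-Lipschitz in $(\Theta,a)$. Omitting the $i$-th term changes them by at most $C(1+|x_i|)/n$. The projection is a contraction, so Grönwall's inequality gives $|\Delta_i|\le Ce^{C\tau}(1+|x_i|)/n$. Squaring and summing proves the first claim.

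By (3.2), $\varepsilon\to0$ when $\tau\le c\log d$. Gaussian seeds are asymptotically orthogonal to $U$, so

$$|P_W\theta|^2=|P_U\theta|^2+|P_{\operatorname{span}(z)}\theta|^2+o(1).$$

Theorem 3.1.1 now gives (5.2).

The same Grönwall estimate shows that $X\mapsto\theta$ is $Ce^{C\tau}n^{-1/2}$-Lipschitz on $\{\|X\|\le C\sqrt n\}$. The last claim follows as in Section 5.2. ∎

The three terms on the right of (5.2) are observable. The formula tells us how much of a learned feature lies in the true latent subspace, without estimating that subspace.

# Chapter 6. Conclusion

> *Measure twice, cut once.*
> – proverb

We asked whether one data set determines the outcome of the two-model experiment. For stable, self-averaging, rotation-equivariant learners on the data models considered here, it does. The jackknife fails in high dimension because it counts each interaction once for every sample involved. Aligning each influence with its own sample removes this overcounting.

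### On the assumptions

The main theorems use no loss function and no description of the training dynamics. They do require rotational symmetry of the algorithm, so they do not cover convolutional networks or coordinate-wise optimizers such as Adam. Outside the latent subspace, the data must be isotropic or Gaussian. Theorem 4.1.1 is asymptotic, and it needs a stronger form of stability than Theorem 3.1.1.

### On what the aligned influence measures

The aligned influence is a different statistic from the log-likelihood influence of [1]. It measures reproducibility, and it does not detect an error that both replicas share. What it saves is data: it gives the overlap at the full sample size, with no second training set. It still requires the LOO outputs, and we have not analysed approximations that avoid retraining.

### Future directions

It would be valuable to know which directions replace $x_i$ in (1.2) for convolutional architectures. A second problem is to find an estimator for unknown covariance with a polynomial rate of convergence.

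# Appendix A. Random Matrix Estimates

We use three standard bounds, in which $C$ is universal.

**Gram matrices** [17, Theorems 5.39 and 5.58]. Let $G$ be the Gram matrix of $m$ independent uniform unit vectors in $\mathbb R^D$. For $t\ge m$,

$$\mathbb P\Big(\|G-\mathbb I\|>C\big(\sqrt{t/D}+t/D\big)\Big)\le2e^{-t}. \tag{A.1}$$

**Spherical caps.** If $e$ is a uniform unit vector in $\mathbb R^D$ and $w$ is fixed, then for $t>0$,

$$\mathbb P\big(\langle e,w\rangle^2>t|w|^2/D\big)\le2e^{-t/2}. \tag{A.2}$$

**Sample covariances** [17, Corollary 5.35]. If $\xi_1,\dots,\xi_n$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^M$, then

$$\mathbb P\Big(\Big\|\sum_i\xi_i\xi_i^\top-n\Sigma\Big\|>C\|\Sigma\|\big(\sqrt{nM}+M\big)\Big)\le2e^{-M}. \tag{A.3}$$
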